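# An Order Condition for Parameter Jumps in Panel Models with Too Few Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instrumental variable methods for structural breaks require at least as many instruments as regressors, and the wavelet method of Bada et al. (2022) requires twice as many. We show that the jumps need far fewer. If the first stage is stable and no two coefficients jump at once, a single instrument generically identifies the date, the size and the affected coefficient of every interior jump. This holds for any number $P$ of endogenous regressors, although no slope is itself identified. For $m\le P$ instruments we derive a necessary and sufficient order condition, which counts jumps within time intervals. A sequential procedure recovers the jumps, and a second step estimates well-separated jumps at the rate $\sqrt{nT}$. With one instrument, the longest run of consecutive jumps that can be resolved has length $(1+o(1))\log n/(2\log\Lambda)$ for an explicit constant $\Lambda$. A second instrument removes this limit.

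## 1 Introduction

Slope parameters rarely stay constant over a long panel, and they need not all change together. Bada, Kneip, Liebl, Mensinger, Gualtieri and Sickles (2022) therefore study the model

$$
Y_{it}=\mu+X_{it}'\beta_t+\alpha_i+\theta_t+e_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T, \tag{1}
$$

where each of the $P$ components of $\beta_t$ is piecewise constant with its own unknown jump dates. The regressors may be endogenous. Differencing removes $\alpha_i$ but puts both $\beta_t$ and $\beta_{t-1}$ into each equation. Their structure adapted wavelet (SAW) estimator treats these as separate parameters, and so needs $2P$ instruments besides the constant.

We ask how many instruments are needed to learn *the jumps*. The answer need not depend on $P$. Suppose that there is one instrument $Z_{it}$, and write $a_p=\operatorname{Cov}(Z_{it},X_{it,p})$ and $b_p=\operatorname{Cov}(Z_{it},X_{i,t-1,p})$. If coefficient $p$ jumps by $u$, then $\operatorname{Cov}(Z_{it},\Delta Y_{it})$ moves twice: by $a_pu$ at the jump and by $-b_pu$ one period later. The ratio of the two moves reveals $p$, and either move then reveals $u$. Thus the doubling of the parameters carries information.

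We make three contributions. First, we determine which patterns of simultaneous and consecutive jumps are identified by $m$ instruments, allowing several lags of each instrument series (Theorem 1). One instrument can handle a jump at every interior date, and $\lceil P/2\rceil$ instruments can handle a common break in all coefficients. Second, we recover the jump pattern with $O(T)$ local fits and obtain an asymptotically normal estimator of the jump sizes (Theorems 2 and 3). Third, we find the exact exponential rate at which $n$ must grow for one instrument to resolve a long run of jumps (Theorem 4).

The instrumental variable methods for breaks that we know of maintain the classical order condition $m\ge P$. They include Hall, Han and Boldea (2012), Qian and Su (2016), and Antoine, Boldea and Zaccaria (2024). Kaddoura (2025) estimates coefficient-specific breaks by penalized least squares. Perron and Yamamoto (2015) date breaks by least squares despite endogeneity, but the least squares limit also moves when the endogeneity changes. Boldea, Drepper and Gan (2020) note that changes in the slopes of time-invariant regressors are estimable although their levels are not. Magnusson and Mavroeidis (2014) use unstable moments to identify stable parameters, which is the reverse of our situation.

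The closest result on identification is that of Pfister and Peters (2022), who identify sparse coefficient *levels* with fewer instruments than regressors. Our passage from rank conditions to identification for almost all jump sizes is of the same kind as theirs. Applied to a comparison of two regimes, their approach distinguishes coefficients by the direction of an $m$-vector, so it cannot work with one instrument.

Some of our tools come from other fields. Recognizing a jump by its dynamic signature is an old idea in fault detection (Willsky and Jones, 1976). Poe, Mallada and Vidal (2024) give rank criteria for inverting a linear system with a bounded number of active inputs per period. When each instrument series enters with one lag, our moment equations have the form of the parity checks of a convolutional code. In that case Proposition 1 is essentially known (Gluesing-Luerssen, Rosenthal and Smarandache, 2006; Tomás, Rosenthal and Smarandache, 2012; Almeida, Napp and Pinto, 2013). We borrow from the last paper the device of isolating one dominant term of a determinant. Repeated lags constrain the matrix further and lead to a different count.

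Section 2 presents the model and the order condition. Section 3 treats detection and estimation, and Section 4 treats long runs. Section 5 works through an example and Section 6 concludes. Proofs are in the Appendix.

## 2 Setup and Identification

### 2.1 Model

Let $\mathcal T=\{2,\dots,T\}$. There are $K$ instrument series, and series $k$ enters with $\ell_k\ge1$ consecutive lags:

$$
Z_{it}=(z_{i,t-j,k}:\ 1\le k\le K,\ 1\le j\le\ell_k)\in\mathbb R^m,\qquad m=\ell_1+\dots+\ell_K.
$$

The dating of the series is a convention. An unstructured vector of $m$ instruments is the case $K=m$. We assume that, at all relevant dates,

$$
\operatorname{Cov}(Z_{it},\Delta e_{it})=0,\qquad \operatorname{Cov}(z_{i,t-j,k},X_{it})=\Gamma_{kj}\quad(0\le j\le\ell_k). \tag{2}
$$

The row vectors $\Gamma_{kj}$ form the $(m+K)\times P$ first-stage matrix $\Gamma$. Put $A=\operatorname{Cov}(Z_{it},X_{it})$ and $B=\operatorname{Cov}(Z_{it},X_{i,t-1})$. Row $(k,j)$ of $A$ is $\Gamma_{kj}$, and the same row of $B$ is $\Gamma_{k,j-1}$. Differencing (1) gives

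$$
g_t:=\operatorname{Cov}(Z_{it},\Delta Y_{it})=A\beta_t-B\beta_{t-1},\qquad t\in\mathcal T. \tag{3}
$$

These equations exhaust the content of (1) and (2). Any other solution $\tilde\beta$ generates the same data with the errors $e_{it}+X_{it}'(\beta_t-\tilde\beta_t)$, which again satisfy (2). In particular, when $m<P$, any null vector of $A-B$ can be added to the whole path.

Let $u_t=\beta_t-\beta_{t-1}$ be the vector of jumps at date $t$. Then

$$
d_t:=g_t-g_{t-1}=Au_t-Bu_{t-1},\qquad t=3,\dots,T, \tag{4}
$$

which we write as $d=Hu$. The one remaining equation is $g_2=(A-B)\beta_1+Au_2$. If $A-B$ has rank $m$, it can always be solved for $\beta_1$. Two jump arrays $u$ and $v$ are then observationally equivalent exactly when $Hu=Hv$.

We call $u$ *identified* if every other array $v$ with $Hv=Hu$ has more nonzero entries than $u$.

### 2.2 Jump Patterns and the Capacity of an Interval

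The *pattern* of $u$ is $E=\{(t,p):u_{t,p}\ne0\}$, and $H_E$ denotes the corresponding columns of $H$. For a set of dates $I$, let $S_E(I)$ be the number of elements of $E$ dated in $I$. The *capacity* of an interval $I\subset\mathcal T$ with $w$ dates is

$$
r(I)=\begin{cases}
mw+\sum_{k}\min(w,\ell_k)&\text{if $I$ contains neither $2$ nor $T$},\\
mw&\text{if $I$ contains exactly one of them},\\
m(w-1)&\text{if }I=\mathcal T.
\end{cases} \tag{5}
$$

For unstructured instruments, an interior interval has capacity $m(w+1)$. A single interior date has capacity $m+K$, so a new instrument series adds two units there and a further lag adds one.

**Proposition 1.** *For Lebesgue almost every $\Gamma$, the following holds for all $T\ge3$ and all patterns $E$. The columns of $H_E$ are linearly independent if and only if $S_E(I)\le r(I)$ for every interval $I\subset\mathcal T$.*

We call $\Gamma$ *generic* if this conclusion holds and no minor of $A-B$ vanishes. Almost every $\Gamma$ is generic. For $m=1$, genericity means that $a_pb_p\neq0$ and that the ratios $\rho_p=b_p/a_p$ are distinct and different from one.

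### 2.3 Assumptions and Main Identification Result

Throughout, $M$ is a fixed finite constant, and $c$ and $C$ are positive constants that do not depend on $n$ or $T$. The time effects are treated as nonrandom.

**Assumption A (data dimensions and parameters).** $P$, $K$, the $\ell_k$ and $\Gamma$ are fixed. We have $n\to\infty$, and $T\ge4$ is fixed or grows with $\log T=o(n)$. Moreover, $\max_t\|\beta_t\|\le M$ and $u_2=u_T=0$.

**Assumption B (regressors and instruments).** Condition (2) holds, $m\le P$, and $\Gamma$ is generic.

**Assumption C (sampling and tails).** Individuals are independent and identically distributed. After centering, the components of $Z_{it}$, $X_{it}$ and $\Delta e_{it}$ have sub-Gaussian norms at most $M$.

**Discussion of assumptions.** Identification uses only Assumption B. Assumption C leaves serial dependence unrestricted, and it lets the error variances and the degree of endogeneity change at any date. The substantive restriction is that $\Gamma$ does not depend on $t$. This concerns observed variables only and can be tested. It generally excludes lagged dependent variables as regressors, because their distribution changes after a jump.

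We call $E$ *admissible* if it satisfies the order condition

$$
\min\{S_E(I)+1,\ P|I|\}\le r(I)\qquad\text{for every interval }I\subset\mathcal T. \tag{6}
$$

When $P>m+K$, this says that **every interval contains fewer jumps than its capacity**.

**Theorem 1 (Order condition).** *Suppose Assumption B holds.*

*(i) If $E$ is admissible, then almost every $u$ with pattern $E$ is identified, and is the only solution of $Hv=Hu$ with an admissible pattern.*

*(ii) If $E$ is not admissible, then no $u$ with pattern $E$ is identified.*

*(iii) If $2S_E(I)\le r(I)$ for every interval $I$, then every $u$ with pattern $E$ is identified. The converse holds if at most $P/2$ coefficients jump at each date.*

Substituting (5) gives the following special cases.

**Corollary 1.** *Suppose Assumption B holds and there are no jumps at dates $2$ and $T$.*

*(i) Every pattern with at most $m$ jumps per date is admissible.*

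*(ii) For $m=1$ and $P\ge3$, a pattern is admissible if and only if no two coefficients jump at the same date. If, in addition, no two jumps are at adjacent dates, the jumps are identified whatever their sizes.*

*(iii) For $K=m$, a single common break of all $P$ coefficients at a date in $\{4,\dots,T-2\}$ is admissible if and only if $m\ge P/2$.*

**Remark 1.** The map $\beta\mapsto g$ in (3) has the form of $H$ with one more date. By Proposition 1, it is generically injective if and only if $m(T-1)\ge PT$. Thus $P+1$ instruments identify a completely unrestricted path once $T>P$, which is why we consider $m\le P$.

**Remark 2.** Stability of the first stage cannot simply be dropped. Let $m=1$ and $P\ge3$, and suppose that $A-B$ takes three linearly independent values before, at and after a single jump. The three corresponding values of $g_t$ are then reproduced by a constant path.

## 3 Estimation Procedure

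### 3.1 Representation by Runs

Let $\hat g_t$ be the cross-sectional sample covariance corresponding to $g_t$, and put $\hat d_t=\hat g_t-\hat g_{t-1}$. Let $\hat A$ and $\hat B$ be the time averages of the sample covariances corresponding to $A$ and $B$. Products of sub-Gaussian variables are sub-exponential, so Bernstein's inequality and a union bound give

$$
\max_t\|\hat d_t-d_t\|+\|\hat A-A\|+\|\hat B-B\|=O_p(\eta),\qquad \eta=\sqrt{\log T/n}, \tag{7}
$$

uniformly over the models that satisfy Assumptions A–C.

A date without jumps is *quiet*. A *run* is a maximal interval without quiet dates. By (4), a run of length $l$ starting at $t$ affects only $d_t,\dots,d_{t+l}$, and no other run affects these.

A *template* of length $l\ge0$ is a set $F\subset\{1,\dots,l\}\times\{1,\dots,P\}$ that has a jump at every position and satisfies $S_F(I)<r(I)$ on all subintervals. Here $r$ is given by the first line of (5). If $P>m+K$, every interior run of an admissible pattern is a template. We write $H_F$ for the $m(l+1)\times|F|$ matrix that maps the jump sizes to $(d_t,\dots,d_{t+l})$. For the empty template, its span is $\{0\}\subset\mathbb R^m$.

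### 3.2 Detecting the Jumps

Choose a threshold $\lambda$ and a family $\mathcal F$ of templates that includes the empty one. For $F$ of length $l\le T-t$, define

$$
\hat R(t,F)=\operatorname{dist}\big((\hat d_t,\dots,\hat d_{t+l}),\ \operatorname{span}\hat H_F\big),
$$

where $\hat H_F$ is built from $\hat A$ and $\hat B$. Starting at $t=3$, repeat the following steps while $t<T$.

1. Among the $F\in\mathcal F$ with $\hat R(t,F)\le\lambda$, take the shortest, and among these one with the fewest jumps. Stop if there is none.
2. If $F$ has length $l$, record its jumps at the dates $t,\dots,t+l-1$ and replace $t$ by $t+l+1$.

The recorded jumps form the estimate $\hat E$. For a fixed finite family, the procedure uses $O(T)$ local fits.

Theorem 1 leaves an exceptional set of jump sizes for crowded patterns. To quantify this, we allow the sizes to be drawn at random before the data, with Assumptions A–C holding conditionally on them. We call the sizes *$D$-diffuse* if

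$$
\Pr(|\omega'u|\le x)\le Dx\qquad\text{for all }x>0
$$

and for every unit vector $\omega$ supported on the jumps of one run. For example, independent sizes with densities bounded by $f$ are $2f\sqrt s$-diffuse if no run has more than $s$ jumps.

**Theorem 2 (Detection).** *Suppose Assumptions A–C hold, $\lambda/\eta\to\infty$, and every run of $E$ belongs to a fixed finite family $\mathcal F$. Then $\Pr(\hat E=E)\to1$ in each of the following cases.*

*(i) The templates in $\mathcal F$ have length at most one and at most $(m+K)/2$ jumps, and $\min_{(t,p)\in E}|u_{t,p}|/\lambda\to\infty$.*

*(ii) There are $J$ runs, the sizes are $D$-diffuse, and $JD\lambda\to0$.*

With one instrument, case (i) covers every path whose jumps are separated by quiet dates. The number of jumps may be proportional to $T$.

**Remark 3.** The order $\sqrt{\log T/n}$ of the smallest jump cannot be improved. If $m=1$, $P\ge2$ and $T\to\infty$, no estimator consistently recovers all such patterns when the jumps are of smaller order.

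### 3.3 Post-Detection Estimation

Consider a run with $h$ quiet dates on each side. Suppose that it involves a fixed set $\mathcal P$ of at most $m$ coefficients, and let $\delta$ be their total change over the run. The columns $\mathcal P$ of $A-B$ form a matrix $Q$ of full column rank. Put $Q^+=(Q'Q)^{-1}Q'$.

Let $\bar g_-$ and $\bar g_+$ be the averages of $\hat g_t$ over the $h$ dates before and after the run. Let $\hat Q$ be the average, over the later dates, of the sample covariance of $Z_{it}$ and $\Delta X_{it,\mathcal P}$. Our estimator is

$$
\hat\delta=\hat Q^+(\bar g_+-\bar g_-),
$$

with the run and $\mathcal P$ read from $\hat E$.

To state its limit, let $\beta_-$ be the slope before the run and put $\xi_{it}=\Delta e_{it}+\Delta X_{it}'\beta_-$. Set $s_t=-1$ on the earlier dates and $s_t=1$ on the later dates. Define

$$
\psi_{ij}=h^{-1/2}\sum_ts_t(Z_{it}-\mathbb EZ_{it})(\xi_{jt}-\mathbb E\xi_{jt}).
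$$

**Assumption D (central limits).** We have $\sup_t\sum_s\|\operatorname{Cov}(Z_{it},Z_{is})\|\le M$, $\mathbb E\|\psi_{11}\|^3\le M$, and $\operatorname{Var}(\psi_{11})\to V$.

**Theorem 3 (Post-detection estimator).** *Suppose Assumptions A–D hold for a nonrandom path, and $\Pr(\hat E=E)\to1$. Then*

$$
\sqrt{nh}\,(\hat\delta-\delta)\xrightarrow{d}N(0,\ Q^+VQ^{+\prime}).
$$

This is also the limit of the infeasible estimator based on the true pattern. If $h$ is proportional to $T$, the rate is $\sqrt{nT}$, as for the post-SAW estimator.

## 4 Long Runs and the Value of a Second Instrument

One instrument identifies runs of any length. We now determine how long a run can be before the information becomes too weak to use. For $m=1$, the templates are the sequences with one jump per date. Put

$$
\Lambda=\max\Big\{P,\ \max_p|\rho_p|,\ \max_p|\rho_p|^{-1}\Big\},\qquad w_n^*=\frac{\log n}{2\log\Lambda}.
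$$

**Theorem 4 (Sharp threshold).** *Let $m=1$ and $P\ge2$, let $\Gamma$ be generic, and let $T=n^{o(1)}$. Fix $\varepsilon\in(0,1)$.*

*(i) Suppose Assumptions A–C hold, at most one coefficient jumps per date, the sizes are $n^{o(1)}$-diffuse, and no run is longer than $(1-\varepsilon)w_n^*$. Then the procedure with all templates and $\lambda=(\log n)^3/\sqrt n$ satisfies $\Pr(\hat E=E)\to1$.*

*(ii) Let $w=\lceil(1+\varepsilon)w_n^*\rceil$ and $T\ge w+3$. There is a finite family of models with first stage $\Gamma$ that satisfy Assumptions A–C, each with $n^{o(1)}$-diffuse sizes and a single run with one jump at each of the dates $3,\dots,w+2$. For every estimator, the probability of finding the true pattern, averaged over this family, tends to zero.*

Thus a run of $w$ jumps requires $n=\Lambda^{2w(1+o(1))}$ individuals. There are two obstacles. A single spare equation must distinguish $P^w$ sequences of coefficients, and the trace of a jump can decay geometrically along the run. The theorem shows that only the larger of the two exponents matters.

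**Proposition 2.** *Suppose Assumptions A–C hold, $m\ge2$, and at most $m/2$ coefficients jump per date. If $\lambda/\eta\to\infty$ and $\min_{(t,p)\in E}|u_{t,p}|/\lambda\to\infty$, then a recursive procedure with threshold $\lambda$ and $O(T)$ fits recovers $E$ with probability tending to one. The lengths of the runs are unrestricted.*

## 5 Illustration: Three Regressors and One Instrument

Let $Z_{it}=z_{i,t-1}$, where $z_{it}$ is white noise with unit variance. Let

$$
X_{it}=a\,z_{i,t-1}+b\,z_{it}+v_{it},\qquad a=(0.2,\,0.5,\,0.8)',\quad b=(1,1,1)',
$$

where $v$ is independent of $z$ but may be correlated with $e$. Further lags of $z$ are irrelevant as instruments, and no slope is identified.

Suppose that the nonzero values of $d_t$ are

$$
(d_4,d_5)=(0.2,\,-1),\qquad(d_7,d_8,d_9)=(0.8,\,-1.5,\,1).
$$

Since $-d_4/d_5=a_1$, coefficient 1 rose by one at date 4. No single jump fits $(d_7,d_8)$. Jumps in coefficients $p$ and $q$ at dates 7 and 8 require $0.8/a_p+a_q=1.5$, whose only solution is $(p,q)=(3,2)$. Hence coefficient 3 rose by one at date 7, and coefficient 2 fell by one at date 8.

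Exceptional sizes do occur. A rise of 1 in coefficient 3 followed by a rise of 2 in coefficient 2 gives the values $(0.8,0,-2)$. So does a rise of 1.6 in coefficient 2 followed by a rise of 2 in coefficient 3. In this example $\Lambda=5$, so the required cross-section grows roughly like $25^w$.

## 6 Conclusion

With a stable first stage, the number of instruments needed to learn the jumps is governed by how crowded the jumps are. Condition (6) makes this exact. One instrument suffices when coefficients change one at a time, and two make recovery stable however frequent the changes are. Our estimation results are asymptotic, and we have not studied the finite-sample choice of $\lambda$. Dynamic panels, in which a jump also alters the first stage, require a separate analysis.

## Appendix: Proofs

### A.1 Proof of Proposition 1

Put $N=m+K$. A *cell* is a triple $(t,k,j)$ with $t\in\mathcal T$ and $0\le j\le\ell_k$, so there are $N$ cells per date. The *chain* $(k,s)$ consists of the cells $(t,k,t-s)$. Its *window* is $[s,s+\ell_k]\cap\mathcal T$, and we discard empty chains. The chains partition the cells.

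The map $H$ first gives the cell $(t,k,j)$ the value $\Gamma_{kj}u_t$ and then takes successive differences along each chain. For $\mathcal D\subset\mathcal T$, define

$$
r(\mathcal D)=N|\mathcal D|-\#\{\text{chains whose window lies in }\mathcal D\}. \tag{8}
$$

In the three cases of (5), series $k$ contributes $(w-\ell_k)_+$, $w$ and $w+\ell_k$ such chains. Hence (8) agrees with (5).

*Necessity.* Differencing annihilates the indicator of each chain. The columns of $H$ dated in $\mathcal D$ therefore have rank at most $r(\mathcal D)$.

*Sufficiency.* Fix $T$ and a pattern $E$ that satisfies the inequalities. It suffices to find one $\Gamma$ for which $H_E$ has independent columns. Some maximal minor is then a nonzero polynomial in $\Gamma$, and there are only countably many pairs $(T,E)$.

Give date $t$ a total of $N-S_E(\{t\})\ge0$ slots. By (8), the number of chains with windows in an interval is at most the number of slots in that interval. Any union of windows splits into maximal intervals, and each of those windows lies in one of them. Hall's theorem therefore assigns every chain to its own slot at a date in its window.

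Introduce $N$ fictitious regressors, and add one jump in such a regressor to $E$ for each unused slot. Independence for the enlarged pattern implies independence for the original one. We may thus assume that all slots are used.

Now $H_Eu=0$ if and only if there are numbers $y_{k,s}$ with

$$
\Gamma_{kj}u_t-y_{k,t-j}=0\qquad\text{for every cell }(t,k,j).
$$

This is a square system in $(u,y)$. Expand its determinant along the columns of $y$. The result is a sum over the assignments $\phi$ of chains to dates in their windows that fill all slots. Up to sign, the term of $\phi$ is a product over $t$ of minors of $\Gamma$. The minor at $t$ uses the columns that jump at $t$ and the rows $(k,j)$ with $\phi(k,t-j)\ne t$.

Take a matrix $\Gamma^0$ with no vanishing minor, such as a Cauchy matrix, and put

$$
\Gamma_{kj}=x^{\pi_{kj}}\Gamma^0_{kj},\qquad \pi_{kj}=\Big(\ell_k+\frac{k}{K+1}-j\Big)^2,\qquad x>1.
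$$

Give the chain $\chi=(k,s)$ the *deadline* $\tau_\chi=s+\ell_k+k/(K+1)$. The deadlines are distinct. The term of $\phi$ is a nonzero constant times $x^{\Omega-\operatorname{cost}(\phi)}$, where $\Omega$ does not depend on $\phi$ and

$$
\operatorname{cost}(\phi)=\sum_\chi(\tau_\chi-\phi(\chi))^2.
$$

We claim that the cost has a unique minimizer. Suppose that $\tau_\chi<\tau_{\chi'}$, that $t'=\phi(\chi')<\phi(\chi)=t$, and that $t'$ is in the window of $\chi$. Then $t$ is in the window of $\chi'$, since $t'<t\le\lfloor\tau_\chi\rfloor\le\lfloor\tau_{\chi'}\rfloor$. Exchanging the two dates lowers the cost by $2(\tau_{\chi'}-\tau_\chi)(t-t')>0$.

Hence a minimizer fills the slots at each date with the chains of smallest deadline, among those whose windows contain the date and which were not assigned earlier. This determines it by induction on the date. Its term dominates as $x\to\infty$, so the determinant is nonzero for large $x$. ∎

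*The case $m=1$.* Single jumps at the two end dates, and pairs at one interior date, show that genericity requires $a_pb_p\ne0$ and distinct $\rho_p$. The minors of $A-B$ add the condition $\rho_p\ne1$. Conversely, a run that satisfies the inequalities has at most one date with two jumps. It has none if it touches an end of $\mathcal T$, and it cannot touch both ends. Since $a_pb_p\ne0$, the single entries of a null vector vanish successively from the interior ends of the run. Distinct ratios eliminate the remaining pair.

### A.2 Proof of Theorem 1

By Proposition 1, $E$ is admissible exactly when $H_E$ has independent columns and no other column of $H$ lies in their span.

(i) Let $F$ be a pattern that is admissible or satisfies $|F|\le|E|$. If $E\subset F$, then $H_F$ has independent columns, so $u$ is the only solution supported in $F$.

If $E\not\subset F$, we claim that $\operatorname{span}H_E\not\subset\operatorname{span}H_F$. For admissible $F$, any column in $E\setminus F$ shows this. For $|F|\le|E|$, inclusion would force $|F|=|E|$ and equal spans. A column in $F\setminus E$ would then lie in $\operatorname{span}H_E$, a contradiction. Thus the sizes with $Hu\in\operatorname{span}H_F$ lie in a proper subspace. There are finitely many $F$.

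(ii) There is a nonzero null vector $x$ of $H$ with at most one nonzero entry outside $E$. No column of $H$ vanishes, so $x$ has a nonzero entry in $E$. Subtracting a suitable multiple of $x$ from $u$ removes at least one jump and creates at most one.

(iii) The function (8) is nondecreasing, because each date lies in exactly $N$ windows. It is submodular, because the indicator that $\mathcal D$ contains a given window is supermodular.

We first show that a nonzero null vector $x$ whose pattern $G$ is a single run $I$ satisfies

$$
|G|>r(I). \tag{9}
$$

Let $G'\subsetneq G$ index a maximal independent set of columns. Then $S_{G'}(\mathcal D)\le r(\mathcal D)$ for all $\mathcal D$. Call $\mathcal D$ *tight* if equality holds. By submodularity, the union $\mathcal D^*$ of all tight sets is tight. By Proposition 1 and maximality, every element of $G\setminus G'$ is dated in a tight interval, and hence in $\mathcal D^*$.

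Tightness implies that all columns dated in $\mathcal D^*$ are spanned by the columns of $G'$ dated there. We can therefore rewrite $Hx=0$ as a relation among the columns of $G'$ without changing the coefficients dated outside $\mathcal D^*$. Those coefficients must vanish, so $I\subset\mathcal D^*$. Hence $|G|>|G'|\ge r(\mathcal D^*)\ge r(I)$, which is (9).

Now suppose $2S_E(I)\le r(I)$ for all $I$. Let $x$ be any nonzero null vector, with pattern $G$. Its restriction to each of its runs is a null vector. Summing (9) over the runs gives $|G|>2|G\cap E|$. Thus $u-x$ has at least $|E|-|G\cap E|+|G\setminus E|>|E|$ nonzero entries.

For the converse, take a shortest interval $I$ with $2S_E(I)>r(I)$. Choose $F$ disjoint from $E$, with as many elements as $E$ at each date of $I$. Choose $G\subset E\cup F$ dated in $I$, with $r(I)+1$ elements of which at least half belong to $E$. By minimality of $I$ and monotonicity of $r$, every proper subset of $G$ satisfies the inequalities of Proposition 1, whereas $G$ does not. So there is a null vector $x$ with pattern exactly $G$. If $u$ agrees with $x$ on $G\cap E$, then $u-x$ has at most $|E|$ nonzero entries. ∎

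### A.3 Proof of Theorem 2

Let $R(t,F)$ be the population version of $\hat R(t,F)$. Placing a template far from both ends of a long sample, we see from Proposition 1 that $H_F$ has full column rank. The projection on its span is therefore locally Lipschitz in $(A,B)$. By (7), $\max_{t,F}|\hat R-R|\le\lambda$ with probability tending to one.

Suppose that the procedure has been correct before date $t$ and that $t-1$ is quiet. Let $F_0$ be the true template at $t$, which is empty if $t$ is quiet. Then $R(t,F_0)=0$. Call $F\ne F_0$ a *rival* if it is shorter than $F_0$, or has the same length and no more jumps. If

$$
R(t,F)>2\lambda\qquad\text{for every rival }F, \tag{10}
$$

the procedure selects $F_0$ and again restarts after a quiet date. It therefore suffices to verify (10) at the start of every run.

(i) By Proposition 1, any $m$ columns of $A$ are independent, and $|F_0|\le(m+K)/2\le m$. Hence $R(t,\emptyset)\ge c\|u_t\|$. For a rival of length one, the at most $m+K$ columns in $F_0\cup F$ are independent, and $F_0\setminus F$ is nonempty. Hence $R(t,F)\ge c\min_E|u_{t,p}|$.

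(ii) The quantity $R(t,F)$ is the norm of a linear function of the sizes in the run. We show that this function is nonzero. For a rival of the same length, the strict inequalities for $F_0$ allow us to apply the argument for Theorem 1(i).

For a shorter rival, of length $l$, take $f\in F_0$ at position $l+1$. Place $F\cup\{f\}$ in a long sample whose last date is that position. In an interval of $w\ge2$ dates ending there, the number of elements of $F$ is less than

$$
m(w-1)+\sum_k\min(w-1,\ell_k)\le mw.
$$

So $F\cup\{f\}$ satisfies the inequalities of Proposition 1. The column of $f$, cut off after position $l+1$, is therefore outside $\operatorname{span}H_F$, as required.

There are finitely many pairs $(F_0,F)$. Applying diffuseness to a nonzero row of each linear function gives $\Pr(R(t,F)\le2\lambda)\le CD\lambda$. Thus (10) fails for some run with probability at most $CJD\lambda\to0$. ∎

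### A.4 Proof of Theorem 3

We may work with the true pattern. Up to a time effect, $\Delta Y_{it}$ equals $\xi_{it}$ on the earlier dates and $\xi_{it}+\Delta X_{it,\mathcal P}'\delta$ on the later dates. Hence

$$
\sqrt{nh}\,(\bar g_+-\bar g_--\hat Q\delta)=\Big(1-\frac1n\Big)n^{-1/2}\sum_i\psi_{ii}-n^{-3/2}\sum_{i\ne j}\psi_{ij}.
$$

At every date $\operatorname{Cov}(Z_{it},\xi_{it})=(A-B)\beta_-$, and $\sum_ts_t=0$. So $\mathbb E\psi_{ii}=0$, and the first term converges to $N(0,V)$ by Lyapunov's theorem.

In the second sum, $\psi_{ij}$ is uncorrelated with every other term except $\psi_{ji}$. The summable autocovariances of $Z$ give $\mathbb E\|\psi_{12}\|^2\le C$. The second term thus has mean square $O(1/n)$. Finally, $\hat Q\to_pQ$. ∎

### A.5 Proof of Theorem 4

Number the dates of a run $1,\dots,l_0$. Let $p_j$ be the coefficient that jumps at position $j$, which we call its *label*, and let $u_j$ be the size. Put $x_j=a_{p_j}u_j$ and $x_0=x_{l_0+1}=0$. Then (4) reads

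$$
d_j=x_j-\rho_{p_{j-1}}x_{j-1},\qquad j=1,\dots,l_0+1. \tag{11}
$$

**Part (i).** Let $w=\lfloor(1-\varepsilon)w_n^*\rfloor$. A template is a sequence $q=(q_1,\dots,q_l)$ of labels. Its span is the hyperplane in $\mathbb R^{l+1}$ whose unit normal $\nu$ satisfies $\nu_j=\rho_{q_j}\nu_{j+1}$.

For $l\le w$, the coordinates of $\nu$ are proportional to products of at most $w$ ratios. The estimated normal is therefore within $O_p(w\eta)$ of $\nu$, uniformly in $q$. Since the $d_t$ are bounded,

$$
\max|\hat R-R|=O_p(w^{3/2}\eta)=o_p(\lambda)
$$

over these templates. Longer templates are not selected when the true one passes. It again suffices to prove (10).

For a rival $q$, equation (11) gives

$$
R(t,q)=\Big|\sum_{j\le l}(\rho_{q_j}-\rho_{p_j})\nu_{j+1}x_j+\nu_{l+1}x_{l+1}\Big|.
$$

Let $\gamma(q)$ be the largest absolute coefficient of $x_1,\dots,x_{l_0}$ in this expression. Diffuseness yields $\Pr(R(t,q)\le2\lambda)\le CD\lambda/\gamma(q)$.

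Let $j^*$ maximize $|\nu_j|$. Then

$$
|\nu_j|\ge(w+1)^{-1/2}\Lambda^{-|j-j^*|}\qquad\text{for all }j.
$$

If $q$ is an initial segment of the true sequence, then $l<l_0$ and $\gamma(q)\ge|\nu_{l+1}|\ge(w+1)^{-1/2}\Lambda^{-w}$. There are at most $w$ such rivals.

Otherwise, let $j$ be a position closest to $j^*$ with $q_j\ne p_j$, and put $k=|j-j^*|\le l$. Then

$$
\gamma(q)\ge c(w+1)^{-1/2}\Lambda^{-k-1}.
$$

The sequence $q$ agrees with the truth strictly between $j$ and $j^*$. So at most $P^{l-k+1}\le\Lambda^{l-k+1}$ rivals share a given triple $(l,j,j^*)$. Summing over the triples,

$$
\sum_q\frac1{\gamma(q)}\le C(w+1)^{7/2}\Lambda^w.
$$

There are at most $T$ runs. Hence (10) fails with probability at most

$$
CTD\lambda(w+1)^{7/2}\Lambda^w\le n^{-\varepsilon/2+o(1)}\to0.
$$

**Part (ii).** *The data.* Let $z_{it}$, $\zeta_{it}$ and the components of $v_{it}$ be independent standard normal variables. For a bounded path with $\beta_1=0$, define $g_t$ by (3) and set

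$$
Z_{it}=z_{i,t-1},\quad X_{it}=a\,z_{i,t-1}+b\,z_{it}+v_{it},\quad Y_{i1}=0,\quad \Delta Y_{it}=g_tZ_{it}+\zeta_{it}. \tag{12}
$$

With $\mu=\alpha_i=\theta_t=0$ and $e_{it}=Y_{it}-X_{it}'\beta_t$, Assumptions B and C hold. The law of the data depends on the path only through $g$.

*The patterns.* Read backwards in the variables $-b_{p_j}u_j$, recursion (11) has the same form with each $\rho_p$ replaced by $1/\rho_p$. The argument below applies in either direction, because changing any one $d_j$ shifts all subsequent $g_t$ by the same amount. Put $k=\lfloor\sqrt w\rfloor$, and define a set $\mathcal L$ of label sequences of length $w$ as follows.

- If $\Lambda=P$, choose the direction so that $\prod_p|\rho_p|\le1$. Let $\mathcal L$ consist of the sequences made of $\lfloor w/(kP)\rfloor$ blocks, each containing every label exactly $k$ times, followed by labels equal to 1. Stirling's formula gives $|\mathcal L|=P^{w(1-o(1))}$.
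- If $\Lambda>P$, choose the direction and the numbering so that $|\rho_1|=1/\Lambda$. Let $\mathcal L$ consist of the sequences with $k$ arbitrary labels followed by labels equal to 1. Then $|\mathcal L|=P^k\to\infty$.

In both cases, every product of $|\rho_{q_j}|$ over consecutive positions is at most $\Lambda^{2kP}=n^{o(1)}$.

*The sizes.* Put $\sigma=w^{-2}\Lambda^{-2kP}$, and draw $d_1,\dots,d_w$ independently and uniformly from $[-\sigma,\sigma]$. For $q\in\mathcal L$, define the sizes by solving the first $w$ equations in (11) with labels $q$. Then $|x_j|\le1/w$, so the path is bounded.

The linear map from the sizes to $(d_1,\dots,d_w)$ is invertible and has norm at most $C$. For a unit vector $\omega$, the variable $\omega'u$ is therefore a linear combination of the $d_j$ with some coefficient at least $c/\sqrt w$ in absolute value. Conditioning on the other $d_j$ shows that the sizes are $D$-diffuse with $D=C\sqrt w/\sigma=n^{o(1)}$. In particular, they are almost surely nonzero.

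*The error bound.* The law of $d_1,\dots,d_w$ does not depend on $q$. Given these values, $q$ affects the data only through $d_{w+1}=-\rho_{q_w}x_w$. As $q$ ranges over $\mathcal L$, this number stays in an interval of length $L$. In the first case we may take $L=C$. In the second, every step after position $k$ contracts differences by $1/\Lambda$, so we may take $L=2\Lambda^{-(w-k)}$.

Condition also on $X$ and $Z$. The vector of all $\Delta Y_{it}$ is then normal with identity covariance. Its mean lies on a segment of length at most $L(\sum_{i,t}Z_{it}^2)^{1/2}$. For means on a segment of length $s$, the pointwise supremum of the densities has integral $1+s/\sqrt{2\pi}$. For any estimator, the sum over $q$ of the success probabilities is at most this integral. Taking expectations, the average success probability is at most

$$
\frac{1+L\sqrt{nT}}{|\mathcal L|}.
$$

In the first case, $|\mathcal L|=n^{(1+\varepsilon)/2-o(1)}$. In the second, $L\sqrt{nT}=n^{-\varepsilon/2+o(1)}$ and $|\mathcal L|\to\infty$. The bound tends to zero in both. ∎

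### A.6 Proof of Proposition 2

Proposition 1 with $T=3$ shows that any $m$ columns of $(A,-B)$ are independent. Let $\hat\eta$ denote the left side of (7). With probability tending to one, the corresponding submatrices of $(\hat A,-\hat B)$ have singular values at least $c$.

Start with $\hat u_2=0$. Suppose that we have found the coefficients that jump at $t-1$ and that $\|\hat u_{t-1}-u_{t-1}\|\le C_1\hat\eta$. Minimize

$$
\|\hat d_t+\hat B\hat u_{t-1}-\hat Av\|
$$

over vectors $v$ with at most $m/2$ nonzero entries. The minimizer differs from $u_t$ in at most $m$ entries, so its error is at most $C(1+C_1)\hat\eta$. Its entries that exceed $\lambda$ in absolute value are exactly the jumps at $t$, provided that

$$
C(1+C_1)\hat\eta<\lambda<\tfrac12\min_E|u_{t,p}|.
$$

This event does not depend on $t$, and its probability tends to one.

Next regress $\hat d_t$ on the columns of $\hat A$ that jump at $t$ and the columns of $-\hat B$ that jump at $t-1$. There are at most $m$ of them. Let $\hat u_t$ be the first block of coefficients, completed by zeros. This regression does not use the value of $\hat u_{t-1}$. Its error is thus at most $C_1\hat\eta$ for a constant $C_1$ that depends only on $\Gamma$ and $M$. This closes the induction. ∎

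### A.7 Proof of Remark 3

Use model (12) with jumps at the $J=\lfloor(T-2)/2\rfloor$ dates $3,5,7,\dots$. In path $j$, the $s$th jump is $(-1)^s\kappa/(a_1-b_1)$ in coefficient 1 for $s\ne j$. The $j$th jump is $(-1)^j\kappa/(a_2-b_2)$ in coefficient 2. These paths are bounded.

Since $g_t=(a-b)'\beta_{t-1}+a'u_t$, the moments of two such paths differ at only two dates, by $O(\kappa)$. The Kullback–Leibler divergence is therefore

$$
\frac n2\sum_t(g_t-\tilde g_t)^2\le Cn\kappa^2.
$$

By Fano's inequality, the average success probability is at most $(Cn\kappa^2+\log2)/\log J$. This tends to zero when $\kappa=o(\eta)$. ∎
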